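\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\PP}{\mathrm{P/poly}}

\begin{document}
\title{The Curse of Dimensionality for Neural Networks\\ with Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether neural networks can solve total variation (TV) regularized problems in high dimension when the data are Barron functions. For Tikhonov regularization, two-layer networks of width $m$ achieve excess loss $O(1/m)$ in every dimension. We show that TV regularization behaves very differently. For classification with three or more classes, ReLU networks of polynomial size and arbitrary depth approximate the minimizers if and only if $\PS\subseteq\PP$. For two classes, which is the Rudin--Osher--Fatemi model, we prove unconditionally that two-layer networks need more than $2^{d/3}$ neurons for inverse polynomial accuracy in dimension $d$, whatever their weights and continuous activation. The best rate that holds uniformly in the dimension and the regularization weight is polylogarithmic in $m$. The lower bounds come from an embedding theorem which makes a TV minimizer tabulate a computation on exponentially many inputs.
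\end{abstract}

\section{Introduction}
Neural networks are applied to variational problems in dimensions where no mesh can be stored. The usual justification is Barron's theorem \cite{barron}: a function with a bounded Fourier moment is approximated by two-layer networks at a rate that does not depend on the dimension. To use it, one has to know that the \emph{solution} of the problem is about as simple as its \emph{data}.

Gradient-based regularization is a source of such problems. Penalizing the input gradient of a classifier is used to improve generalization and adversarial robustness \cite{drucker,finlay}. The squared gradient gives Tikhonov regularization. The unsquared gradient gives total variation (TV), and leads to the Rudin--Osher--Fatemi (ROF) model \cite{rof} for two classes and to simplex-constrained models \cite{lellmann} for more.

Li, Tai and Yang \cite{lty} bounded the generalization error of both methods by an approximation error, a quadrature error and a training error. For two-layer networks of width $m$, their approximation term for the ROF model is of order $m^{-1/2}\log m$, provided that the minimizer is a Barron function. They noted that this hypothesis is restrictive and asked for approximation results that avoid it. For Tikhonov regularization it follows from the same hypothesis on the data. This leaves the question whether small networks of any architecture can solve the TV problem for Barron data.

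Positive answers are known for linear elliptic equations \cite{llw,cll} and semilinear heat equations \cite{hjkn}. For a class of smooth, uniformly convex energies, Marwah, Lipton, Lu and Risteski \cite{mllr} obtain networks whose size is polynomial in the dimension at fixed accuracy. The studies \cite{langer,avelin} of networks for TV minimization and for BV functions do not address polynomial dependence on the dimension. Failure of Barron regularity would not by itself settle the question, since a solution outside a Barron space may still be well approximated by Barron functions of small norm \cite{woj}. Rezaei and Wojtowytsch \cite{rw} exhibit energy gaps between Barron and Lipschitz functions, but they also show that continuous first-order integrands have no such gap. Any obstruction for TV must therefore be quantitative.

In this work we answer the question for data of Barron norm at most one on the unit cube.
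\begin{itemize}
\item With three or more classes, ReLU networks of polynomial size approximate the TV minimizers if and only if $\PS\subseteq\PP$ (Theorem~\ref{thm:deep}). The depth is unrestricted, and the lower bound also holds for the predicted labels.
\item For the ROF model, two-layer networks need exponential width, with no complexity assumption. Their best uniform excess loss lies between $(\log m)^{-C}$ and $(\log m)^{-2+o(1)}$ (Theorem~\ref{thm:two}). No fixed depth gives polynomial size unless $\mathrm{NC}^1=\mathrm{TC}^0$ (Theorem~\ref{thm:fixed}).
\end{itemize}
In the lower bounds, the accuracy and the regularization weight are inverse polynomial in the dimension. The bounds concern the existence of a network, so they hold for every sample size and every training algorithm.

The solution map of the TV problem is nonexpansive in $L^2$, so hardness cannot be hidden in a small part of the domain. Our main tool (Theorem~\ref{thm:embed}) produces data that are sums of functions of nine variables each, and whose minimizer displays a whole computation on a set of inverse polynomial volume. Several ingredients come from elsewhere. Pr\r{u}\v{s}a and Werner \cite{pw1,pw2} showed that three-label relaxations on explicitly given weighted graphs can encode linear programs. Here the domain is a fixed cube, the system is exponentially large, and the encoding must survive errors of inverse polynomial mean size. We use the arithmetization of Shamir and Shen \cite{shamir,shen} and the self-correction of polynomials \cite{lipton}, combined as by Trevisan and Vadhan \cite{tv}. Our two-layer bound builds on the depth separations \cite{martens,es,daniely}, in particular on the inner product function of \cite{martens} and the use of rotational symmetry in \cite{daniely}. Links between network approximation and circuit classes are developed in \cite{vrps}.

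Section~\ref{sec2} fixes the models and the notation. Section~\ref{sec3} proves the embedding theorem. We apply it to two-layer networks in Section~\ref{sec4} and to deep networks in Section~\ref{sec5}, and conclude in Section~\ref{sec6}. Lemmas~\ref{lem:grid} to~\ref{lem:qbf} are proved in the appendix.

\section{Preliminaries}\label{sec2}
The number of classes $n\ge2$ is fixed. Constants $C$, and the polynomials denoted by $\poly(\cdot)$, depend at most on $n$. All $L^p$ norms refer to uniform probability measures.

\subsection{TV and Tikhonov regularization}
Let $\Omega=(0,1)^d$, and let $\Delta_n\subset\R^n$ be the probability simplex. The data $y:\Omega\to\Delta_n$ give the class probabilities at each point. For $0<\alpha\le1$ put
\[
L^{TV}(u)=\|u-y\|_2^2+\alpha\sum_{k=1}^n\int_\Omega|\nabla u_k|,\qquad
L^{Tik}(u)=\|u-y\|_2^2+\alpha\sum_{k=1}^n\int_\Omega|\nabla u_k|^2 .
\]
These are the regularizers of \cite{lty} with the squared loss. We minimize over $u:\Omega\to\Delta_n$, as for a classifier that outputs probabilities. This constraint is not imposed in \cite{lty}; without it the classes decouple into scalar problems.

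We write $\hat u=\hat u_y$ for the minimizer of $L^{TV}$. It is the value at $y$ of a proximal map, and is defined for every $y\in L^2(\Omega;\R^n)$. Hence
\begin{equation}\label{eq:prox}
L^{TV}(u)-L^{TV}(\hat u)\ge\|u-\hat u\|_2^2\quad(u:\Omega\to\Delta_n),\qquad
\|\hat u_y-\hat u_{y'}\|_2\le\|y-y'\|_2 .
\end{equation}
The excess loss on the left is the generalization error of \cite{lty}. Lower bounds in $L^2$ therefore give lower bounds for it.

For $n=2$ we have $L^{TV}(v,1-v)=2L^{ROF}(v)$, where
\[
L^{ROF}(v)=\|v-y_1\|_2^2+\alpha\int_\Omega|\nabla v| .
\]
Truncation to $[0,1]$ does not increase $L^{ROF}$. So $\hat u_1$ is the unconstrained ROF minimizer, and the analogues of \eqref{eq:prox} hold for all scalar $v$.

\subsection{Barron data and neural networks}
For $f=\sum_{\omega\in\mathbb N_0^d}f_\omega\prod_j\cos(\pi\omega_jx_j)$ we use the spectral Barron norm and the data class
\[
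\|f\|_\B=\sum_\omega(1+\pi|\omega|_1)^2|f_\omega|,\qquad
\Y_{n,d}=\{y:\Omega\to\Delta_n\ :\ \|y_k\|_\B\le1\text{ for all }k\}.
\]
Let $\mathcal F^m$ be the set of scalar two-layer ReLU networks with $m$ neurons.

\begin{lemma}[\cite{llw}; compare \cite{lty}]\label{lem:barron}
If $\|f\|_\B<\infty$ and $m\ge1$, some $\phi\in\mathcal F^m$ satisfies $\|\phi-f\|_{H^1(\Omega)}\le C\|f\|_\B/\sqrt m$.
\end{lemma}

This settles the Tikhonov case. With Neumann boundary conditions, the functions $(I-\alpha\Delta)^{-1}y_k$ are nonnegative and sum to one, so they form the minimizer. For $y\in\Y_{n,d}$ their Barron norms are at most one. Each is therefore approximated in $\mathcal F^m$ with squared $H^1$ error, and hence excess loss, at most $C/m$, uniformly in $d$ and $\alpha$.

The \emph{size} of a feedforward ReLU network of any depth with parameter vector $\theta$ is the number of its parameters plus $\log_2(1+|\theta|_\infty)$. On $\Omega$, a network of polynomial size has Lipschitz constant $2^{\poly(d)}$ in its inputs and, locally, in its parameters. After rounding, it can therefore be evaluated to any inverse polynomial accuracy by a Boolean circuit of polynomial size.

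\subsection{Complexity classes}
$\PS$ consists of the languages decidable in polynomial space, and $\PP$ of those decidable by circuits of polynomial size. The inclusion $\PS\subseteq\PP$ would collapse the polynomial hierarchy and is believed to be false. We use two standard facts \cite{ab}. Randomized polynomial-size circuits with error at most $1/3$ on every input can be made deterministic. Also, the strings of length $\nu$ in a $\PS$ language are defined by a quantified 3-CNF formula of size $\poly(\nu)$ with $\nu$ free variables.

The nonuniform classes $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ correspond to polynomial-size threshold circuits of constant depth and to polynomial-size formulas. They are conjectured to differ.

\section{An embedding theorem for TV regularized problems}\label{sec3}
\subsection{Register systems}
Let $M=\{0,\dots,Q-1\}^\ell$ with $Q\ge2$. On any grid we write $D_jX(w)=X(w+e_j)-X(w)$, and set this to zero if $w+e_j$ is outside the grid. A function on a grid is identified with the corresponding step function on the unit cube. For $\sigma\in\{-1,0,1\}$ let
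\[
|t|_\sigma=|t|-\sigma t\ge0 .
\]
Thus $|t|_\sigma=0$ expresses $t\le0$, $t=0$ or $t\ge0$, respectively.

\begin{definition}[Register system]
A register system consists of the following.
\begin{itemize}
\item \emph{Registers} $X_0\equiv0$, $X_1\equiv1$, $X_2,\dots,X_A:M\to\{0,1\}$.
\item Signs $\sigma_{a,j}\in\{-1,0,1\}$, depending on $w$ only through $w_j$, with $|D_jX_a|_{\sigma_{a,j}}=0$ and $\sigma_{0,j}=\sigma_{1,j}=0$.
\item A list of constraints that the registers satisfy. A \emph{link} states that $X_a=X_b$ on a set $S\subset M$ that depends on at most three coordinates. An \emph{adder} states that $X_c=X_a+X_b$ on $M$.
\end{itemize}
\end{definition}

\begin{definition}[Rigidity]
The defect of real functions $\tilde X_1,\dots,\tilde X_A$ on $M$, with $\tilde X_0=0$, is
\begin{align*}
\df(\tilde X)={}&\sum_a\|\min(\tilde X_a,0)\|_1+\sum_{a,j}\big\||D_j\tilde X_a|_{\sigma_{a,j}}\big\|_1\\
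&+\sum_{\rm links}\|\one_S(\tilde X_a-\tilde X_b)\|_1+\sum_{\rm adders}\|\tilde X_c-\tilde X_a-\tilde X_b\|_1 .
\end{align*}
The system is \emph{$P$-rigid} if $\ell$, $Q$, $A$ and the number of constraints are at most $P$, and for every $\tilde X$ there is $t\in\R$ with $\sum_a\|\tilde X_a-tX_a\|_1\le P\df(\tilde X)$.
\end{definition}

The signs and constraints have a short description, while the registers they determine may be hard to compute. We first rewrite a system as order relations between neighboring vertices of a grid. Let $\R^n_0=\{v\in\R^n:\sum_kv_k=0\}$.

\begin{lemma}\label{lem:grid}
Take a $P$-rigid system, without adders if $n=2$. There are an integer $2\le N\le\poly(P)$, a grid $\Gamma=\{0,\dots,N-1\}^3\times M$, signs $\sigma^\Gamma_{k,j}:\Gamma\to\{-1,0,1\}$ and a function $U^*:\Gamma\to\R_0^n$ such that, with
\[
\pen(U)=\sum_{k=1}^n\sum_{j=1}^{\ell+3}\big\||D_jU_k|_{\sigma^\Gamma_{k,j}}\big\|_1,
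\]
the following hold.

(a) The functions $U^*_1,\dots,U^*_{n-1},-U^*_n$ take values in $\{0,1\}$, and $\pen(U^*)=0$. For each $a$ there is $o_a\in\{0,\dots,N-1\}^3$ with $U^*(o_a,\cdot)=X_a(e_1-e_n)$.

(b) For each fixed $o$, the sign $\sigma^\Gamma_{k,j}(o,w)$ depends on at most four coordinates of $w$.

(c) For every $U:\Gamma\to\R^n_0$ there are $\beta\in\R_0^n$ and $t\in\R$ with $\|U-\beta-tU^*\|_1\le\poly(P)\pen(U)$.
\end{lemma}

\subsection{Realization by a TV minimizer}
We write points of $\Omega$ as $(s,x')\in(0,1)^3\times(0,1)^\ell$. Ties in $\arg\max$ go to the smallest index.

\begin{theorem}\label{thm:embed}
Take a $P$-rigid system, without adders if $n=2$. Let $d=\ell+3$ and $0<\tau<1/2$. There are $y\in\Y_{n,d}$ and $\alpha,\delta,\varepsilon\in[(\tau/P)^C,1]$ such that the minimizer $\hat u$ has the following properties.

(a) If $\phi$ is continuous and $\|\phi-\hat u_1\|_2\le\varepsilon$, there are $s_0,\dots,s_A\in(0,1)^3$ with
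\[
\big\|\delta^{-1}\big(\phi(s_a,\cdot)-\phi(s_0,\cdot)\big)-X_a\big\|_2\le\tau\quad\text{for all }a .
\]

(b) If a measurable labeling $\kappa$ equals $\arg\max_k\hat u_k$ outside a set of measure $\varepsilon$, then for each $a$ there is $s_a$ such that $\one[\kappa(s_a,\cdot)=1]=X_a$ outside a set of measure $\tau$.
\end{theorem}

\begin{proof}
We use the objects of Lemma~\ref{lem:grid}.

\emph{Step 1: a discrete variational problem.} Put
\[
\bar U=U^*-\E U^*,\qquad g(o,w)=\tfrac12N^3\|\bar U\|_2^2\,\big(\one[o=o_1]-\one[o=o_0]\big)(e_1-e_n).
\]
Then $\E g=0$ and $\langle g,\bar U\rangle=\|\bar U\|_2^2$. So $\bar U-g$ is orthogonal to the constants and to $U^*$, and it is bounded by $\poly(P)$. By Lemma~\ref{lem:grid}(c), there is $1\le\Lambda\le\poly(P)$ with $2|\langle U-\bar U,\bar U-g\rangle|\le\Lambda\pen(U)$ for every $U:\Gamma\to\R_0^n$. Expanding the square gives
\begin{equation}\label{eq:disc}
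\|U-g\|_2^2+\Lambda\pen(U)\ge\|\bar U-g\|_2^2+\|U-\bar U\|_2^2 .
\end{equation}

\emph{Step 2: passage to the cube.} Let $N_j\in\{N,Q\}$ be the side of $\Gamma$ in direction $j$, and let $0<\eta<1/4$. With $r_j=\operatorname{dist}(N_jx_j,\mathbb Z)$ define
\[
\zeta_j=(1-r_j/\eta)_+,\qquad\chi_j=\min\{1,(2-r_j/\eta)_+\},\qquad
z_{k,j}(x)=\sigma^\Gamma_{k,j}(x)\,\zeta_j\prod_{i\ne j}(1-\chi_i).
\]
Here $\sigma^\Gamma_{k,j}(x)$ means the sign of the edge that crosses the cell face nearest to $x$ in direction $j$. It is zero if that face lies in $\partial\Omega$. This factor jumps only where the remaining product vanishes, so the vector field $z_k=(z_{k,j})_j$ is Lipschitz. It vanishes on $\partial\Omega$. Since $\chi_j=1$ on the support of $\zeta_j$, at most one component of $z_k(x)$ is nonzero, and $|z_k|\le1$. Set
\[
\Pen(v)=\sum_k\Big(\int_\Omega|\nabla v_k|+\int_\Omega v_k\dv z_k\Big),\qquad
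F(v)=\|v-g\|_2^2+d\Lambda\Pen(v).
\]
Because $\pen(\bar U)=0$, a face normal to $e_j$ contributes to $\Pen(\bar U)$ the integral over that face of $\sum_k|D_j\bar U_k|\,(1-\prod_{i\ne j}(1-\chi_i))$. The last factor vanishes outside a fraction $4d\eta$ of the face. Hence
\begin{equation}\label{eq:upper}
F(\bar U)\le\|\bar U-g\|_2^2+\eta\poly(P).
\end{equation}

Now let $v:\Omega\to\R^n_0$ be smooth, so that $\Pen(v)$ is the integral of the nonnegative function $\sum_k(|\nabla v_k|-z_k\cdot\nabla v_k)$. For $\theta\in\Theta=[2\eta,1-2\eta]^d$ and $\gamma\in\Gamma$, let $V^\theta(\gamma)$ be the value of $v$ at the point $((\gamma_j+\theta_j)/N_j)_j$. On the segment joining two such points that are neighbors in direction $j$, we have $z_k=\sigma\zeta_je_j$, where $\sigma$ is the sign of that edge. On this segment,
\[
|\nabla v_k|-z_k\cdot\nabla v_k\ge|\partial_jv_k|-\sigma\zeta_j\partial_jv_k\ge\tfrac12|\partial_jv_k|_\sigma .
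\]
The function $|\cdot|_\sigma$ is sublinear. Integrating along the segments and then over $\theta$ therefore gives
\[
\int_\Theta\pen(V^\theta)\,d\theta\le\sum_j\frac2{N_j}\Pen(v)\le d\Pen(v).
\]
Apply \eqref{eq:disc} to $V^\theta$ for $\theta\in\Theta$. The points with $\theta\notin\Theta$ fill the same fraction, at most $4d\eta$, of every cell. At those points use $|v-g|^2\ge\frac12|v-\bar U|^2-|\bar U-g|^2$. We obtain
\begin{equation}\label{eq:lower}
F(v)\ge(1-8d\eta)\|\bar U-g\|_2^2+\tfrac12\|v-\bar U\|_2^2 .
\end{equation}
Even reflection followed by mollification does not increase total variation, so \eqref{eq:lower} extends to all $v\in BV\cap L^2$ with values in $\R^n_0$. By \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:close}
F(v)\le F(\bar U)\quad\Longrightarrow\quad\|v-\bar U\|_2\le\sqrt\eta\,\poly(P).
\end{equation}

\emph{Step 3: Barron data.} Let $\Pi$ be the orthogonal projection onto $\R^n_0$, and put $G=g-\frac12d\Lambda\,\Pi(\dv z_1,\dots,\dv z_n)$. For $v$ with values in $\R_0^n$,
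\begin{equation}\label{eq:square}
F(v)=\|v-G\|_2^2+d\Lambda\sum_k\int_\Omega|\nabla v_k|+\text{const}.
\end{equation}
In $\dv z_k=\sum_j\sigma^\Gamma_{k,j}\,\partial_j\zeta_j\prod_{i\ne j}(1-\chi_i)$, replace each product by $1-\sum_{i\ne j}\chi_i$. This changes $G$ by at most $\poly(P)/\eta$, and only where at least three of the $\chi_i$ are nonzero. That set has measure at most $(4d\eta)^3$, so the change has $L^2$ norm at most $\sqrt\eta\,\poly(P)$.

Let $\tau'=\tau/(6N^6)$. Fix $\eta=1/\poly(P/\tau)$ so that this norm and the bound in \eqref{eq:close} are at most $\tau'/2$. Split the modified $G$ according to the first three grid coordinates. By Lemma~\ref{lem:grid}(b), it becomes a sum of polynomially many functions of at most nine variables. Each is polynomially bounded, and has a polynomial Lipschitz constant on each of polynomially many boxes that partition its domain. Mollify each function and truncate its cosine series. Polynomial degree suffices for any inverse polynomial $L^2$ accuracy, and in nine variables this leaves polynomially many coefficients. After applying $\Pi$, we get $G':\Omega\to\R_0^n$ with
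\[
\|G-G'\|_2\le\tau',\qquad B:=\max_k\|G'_k\|_\B\le\poly(P/\tau).
\]

Let $u^0=(1/n,\dots,1/n)$, and define
\[
\delta=\frac1{2n(d\Lambda+B)},\qquad\alpha=\delta d\Lambda,\qquad\varepsilon=\delta\tau',\qquad y=u^0+\delta G'.
\]
Then $y\in\Y_{n,d}$. By \eqref{eq:square}, the loss of $u^0+\delta v$ for the data $u^0+\delta G$ is $\delta^2F(v)$ plus a constant. The function $u^0+\delta\bar U$ takes values in $\Delta_n$, so \eqref{eq:close} applies to the minimizer for those data. With \eqref{eq:prox}, this gives
\begin{equation}\label{eq:main}
\|\delta^{-1}(\hat u_y-u^0)-\bar U\|_2\le2\tau' .
\end{equation}

\emph{Step 4: reading the registers.} In (a) we have $\|\delta^{-1}(\phi-1/n)-\bar U_1\|_2\le3\tau'$. The cell $o_a\subset(0,1)^3$ has volume $N^{-3}$, so it contains a point $s_a$ at which the $L^2$ error on the slice is at most $3\tau'N^{3/2}\le\tau/2$. Subtracting the slice at $s_0$ proves (a).

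For (b), note that $N^{-3}\le\E U^*_1\le-\E U_n^*\le1-N^{-3}$. So above $o_a$, exactly one entry of $\bar U$ is positive, and it is at least $N^{-3}$. It is the first entry if $X_a=1$ and the last if $X_a=0$. By \eqref{eq:main} and Chebyshev's inequality, this entry is also the $\arg\max$ of $\hat u$, outside a set of measure $16\tau'^2N^6$. Since $16\tau'^2N^6+\varepsilon\le\tau N^{-3}$, some slice above $o_a$ satisfies (b).
\end{proof}

The term $\dv z_k$ in the data cancels the TV cost of jumps of a prescribed sign and leaves all other jumps expensive. It prescribes only the signs of the jumps. Their sizes, which carry the hard information, are found by the minimization.

\section{Error analysis of two-layer neural networks}\label{sec4}
All our systems encode words $\xi\in\{0,\dots,q-1\}^\ell$ in the same way. Put $W=2\ell$, $Q=qW$ and $\xi_j=\lfloor w_j/W\rfloor$. Call $w_j$ \emph{idle} if $w_j\equiv-1\pmod W$. For $J\subset\{1,\dots,\ell\}$, let $\lambda_J(w)$ be the indicator that no $w_j$ with $j\in J$ is idle, and let $\lambda=\lambda_{\{1,\dots,\ell\}}$. Then $\E\lambda\ge1/2$, and $\xi$ is uniform given $\lambda=1$.

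Every register will be some $\lambda_J$ times a $\{0,1\}$-valued function of $(\xi_j)_{j\in J}$. For $j\in J$ its sign is $+1$ if $w_j$ is idle and $-1$ if $w_j+1$ is idle. All its other signs are zero. These signs are valid whatever the function is.

\begin{lemma}\label{lem:perm}
Let $\pi_1(\xi),\dots,\pi_T(\xi)$ be permutations of $\{1,\dots,r\}$, each depending on at most three letters of $\xi$. There is a $\poly(\ell qTr)$-rigid system without adders that contains the registers $\lambda\,\one[\pi_T\cdots\pi_1(1)=b]$ for $1\le b\le r$.
\end{lemma}

A ridge function is a function $x\mapsto\varphi(\omega\cdot x)$ with $\varphi$ continuous.

\begin{lemma}\label{lem:ridge}
Let $h\ge2$, $\ell=2h$, $q=80h^2$ and $f=\lambda\cdot(-1)^{\sum_{i\le h}\xi_i\xi_{h+i}}$. If a sum $\psi$ of $m$ ridge functions satisfies $\|\psi-f\|_{L^2((0,1)^\ell)}\le1/15$, then $m\ge1.65^h/\poly(h)$.
\end{lemma}

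\begin{lemma}\label{lem:smooth}
For $y\in\Y_{2,d}$, $0<\alpha\le1$ and $0<\varepsilon<1/10$, there is $v$ with
\[
L^{ROF}(v)-L^{ROF}(\hat u_1)\le C\varepsilon,\qquad\|v\|_{H^1}\le2,\qquad
\|v\|_\B\le\exp\big(C\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)\big).
\]
\end{lemma}

\begin{theorem}\label{thm:two}
(a) For every large odd $d$ there are $y\in\Y_{2,d}$ and $\alpha\in[d^{-C},1]$ such that every sum $\phi$ of at most $2^{d/3}$ ridge functions satisfies
\[
L^{ROF}(\phi)-L^{ROF}(\hat u_1)\ge\|\phi-\hat u_1\|_2^2\ge d^{-C}.
\]

(b) For all large $m$,
\[
\frac1{(\log m)^{C}}\le\sup_{d\ge1,\ 0<\alpha\le1,\ y\in\Y_{2,d}}\ \inf_{\phi\in\mathcal F^m}\big(L^{ROF}(\phi)-L^{ROF}(\hat u_1)\big)\le C\frac{(\log\log m)^3}{(\log m)^2}.
\]
\end{theorem}

\begin{proof}
Let $d=2h+3$, with $\ell$, $q$ and $f$ as in Lemma~\ref{lem:ridge}. Apply Lemma~\ref{lem:perm} with $r=2$ and $T=h$, where $\pi_i$ is the transposition exactly when $\xi_i\xi_{h+i}$ is odd. The two final registers have difference $f$. Apply Theorem~\ref{thm:embed} with $\tau=1/30$. Suppose that a sum $\phi$ of $m$ ridge functions is within $\varepsilon$ of $\hat u_1$. Then $\delta^{-1}$ times the difference of two slices of $\phi$ is a sum of $2m$ ridge functions within $1/15$ of $f$. So $m\ge1.65^h/\poly(h)$. Since $1.65>2^{2/3}$, this proves (a).

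The lower bound in (b) follows from (a) with the least odd $d\ge3\log_2m$. For the upper bound, take $\varepsilon=C'(\log\log m)^3/(\log m)^2$ in Lemma~\ref{lem:smooth}. If $C'$ is large, then $\|v\|_\B\le m^{1/4}$, and Lemma~\ref{lem:barron} gives $\phi\in\mathcal F^m$ with $\|\phi-v\|_{H^1}\le Cm^{-1/4}$. It remains to note that $L^{ROF}$ is Lipschitz on bounded subsets of $H^1$, uniformly in $d$, $\alpha$ and $y$.
\end{proof}

\noindent\textbf{Remark.} The ROF model is invariant under $(y_1,\alpha,\hat u_1)\mapsto(y_1/\alpha,1,\hat u_1/\alpha)$. So (a) also holds with the normalization $\alpha=1$ of \cite{lty}, for scalar data of Barron norm $\poly(d)$. By Lemma~\ref{lem:barron}, the minimizer then has Barron norm at least $2^{d/6}/\poly(d)$, possibly infinite. Thus a polynomial Barron bound on the data does not imply one on the minimizer. The upper bound in (b) makes no assumption on the minimizer.

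\section{Error analysis of deep neural networks}\label{sec5}
With three classes, the identity $u_1+u_2+u_3=1$ makes adders available. Together with nonnegativity, they allow a rigid system to evaluate quantifiers.

\begin{lemma}\label{lem:qbf}
Let $\Psi$ be a quantified 3-CNF formula with $\ell$ variables, some of them free, and at most $\ell$ clauses. There are a prime $q$ with $\ell+2\le q\le\poly(\ell)$, a multilinear polynomial $f:\F_q^\ell\to\F_q$ equal to the truth value of $\Psi$ on $\{0,1\}^\ell$, and a $\poly(\ell)$-rigid system that contains the registers $\lambda\,\one[f(\xi)=b]$ for $b\in\F_q$.
\end{lemma}

\begin{theorem}\label{thm:deep}
Let $n\ge3$.

(a) For each $d$ in an infinite set there are $y\in\Y_{n,d}$ and $\alpha\in[d^{-C},1]$ such that either of the following implies $\PS\subseteq\PP$.
\begin{itemize}
\item[(i)] For all these $d$, a ReLU network $\phi$ of size polynomial in $d$ satisfies $\|\phi-\hat u\|_2\le d^{-C}$.
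\item[(ii)] For all these $d$, a ReLU network $\phi$ with rational parameters of polynomial total bit length satisfies $\arg\max_k\phi_k=\arg\max_k\hat u_k$ outside a set of measure $d^{-C}$.
\end{itemize}

(b) Suppose that $\PS\subseteq\PP$. Then for all $d$, $y\in\Y_{n,d}$, $0<\alpha\le1$ and $0<\varepsilon<1/2$, a ReLU network $\phi$ of size at most $(d/\varepsilon)^C$ satisfies $\|\phi-\hat u\|_2\le\varepsilon$.
\end{theorem}

\begin{proof}
Fix a $\PS$-complete language, and let $\Psi$ define its strings of length $\nu$. After adding unused variables, Lemma~\ref{lem:qbf} applies with $\ell$ a strictly increasing polynomial in $\nu$. Apply Theorem~\ref{thm:embed} with $\tau=1/(100q\ell)$, and take $C$ so large that $\alpha\ge d^{-C}$ and $\varepsilon\ge2d^{-C}$.

Assume (i). By Theorem~\ref{thm:embed}(a), for each $b\in\F_q$ a scaled difference $\psi_b$ of two slices of $\phi_1$ is within $\tau$ of $\lambda\one[f=b]$. Given $\xi\in\F_q^\ell$, draw $x'$ uniformly from the box of points that encode $\xi$ and have $\lambda=1$. Evaluate all $\psi_b(x')$ to accuracy $1/10$, and return the index of the largest value. This needs only polynomially many bits of $x'$, $\delta$, the slice points and the parameters. It is therefore done by a randomized circuit of polynomial size. The answer is $f(\xi)$ unless some $\psi_b(x')$ is wrong by more than $1/4$. For uniform $\xi$, this has probability at most
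\[
2\cdot q\cdot16\tau^2\le\frac1{10(\ell+1)} .
\]

Now let $\xi$ be arbitrary. Draw $\xi'$ uniformly from $\F_q^\ell$, and run the circuit at $\xi+i\xi'$ for $i=1,\dots,\ell+1$. Each of these points is uniform, so all answers are correct with probability at least $9/10$. The restriction of $f$ to this line has degree at most $\ell$, and interpolation at $i=0$ gives $f(\xi)$. Boolean inputs $\xi$ then decide the language, which therefore lies in $\PP$.

Assume (ii). The label predicted by $\phi$ is constant on the cells of an arrangement of $2^{\poly(d)}$ hyperplanes. Rounding the input to sufficiently many, but polynomially many, bits changes it on a set of measure at most $d^{-C}$. The resulting labeling $\kappa$ is computed exactly by a circuit of polynomial size. Theorem~\ref{thm:embed}(b) gives a circuit for $f$ with error probability at most $2q\tau\le1/(10(\ell+1))$ on uniform inputs, and we finish as before. This proves (a).

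For (b), extend all functions evenly and $2$-periodically. Let $\Sm$ be convolution with the Gaussian of covariance $tI$, where $t\le1$, and let $K=\nabla\Sm$. Then $\|K\|_{L^2\to L^2}\le t^{-1/2}$ and $\|y-\Sm y\|_2\le C\sqrt t$. Let $u^\circ$ minimize
\[
J(u)=\|u-y\|_2^2+\alpha\sum_k\int_\Omega\sqrt{|Ku_k|^2+t}
\]
over $u:\Omega\to\Delta_n$. Convolution increases neither $L^2$ norms nor total variation, so
\[
L^{TV}(\Sm u^\circ)\le J(u^\circ)+C\sqrt t\le J(\hat u)+C\sqrt t\le L^{TV}(\hat u)+C'\sqrt t .
\]
By \eqref{eq:prox}, taking $t$ to be a small multiple of $\varepsilon^4$ gives $\|\Sm u^\circ-\hat u\|_2\le\varepsilon/4$. Since $y\in\Y_{n,d}$, it is within $\varepsilon/4$ of a cosine polynomial $y'$ with $O(\varepsilon^{-2})$ terms and frequencies $O(1/\varepsilon)$: discard the high frequencies and keep the largest remaining coefficients. Replacing $y$ by $y'$ in $J$ moves $u^\circ$ by at most $\varepsilon/4$.

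The functional $J$ is $2$-strongly convex. Its gradient has components
\[
2(u_k-y'_k)+\alpha K^*\Big(Ku_k\big/\sqrt{|Ku_k|^2+t}\Big)
\]
and is $(2+t^{-3/2})$-Lipschitz. Projected gradient descent from a constant therefore comes within $\varepsilon/4$ of the minimizer after $I=\poly(1/\varepsilon)$ steps. Call the last iterate $u^I$.

Each step consists of pointwise Lipschitz operations and two convolutions with derivatives of a Gaussian. It amplifies uniform errors and Lipschitz constants by at most $\poly(d/\varepsilon)$. Hence $\Sm u^I(x)$ can be computed to any inverse polynomial accuracy by a recursion of depth $O(I)$, in which every convolution is a truncated Riemann sum with $2^{\poly(d/\varepsilon)}$ nodes and every number has $\poly(d/\varepsilon)$ bits. This is a single polynomial-space algorithm, whose input consists of $x$, $\alpha$, $t$ and $y'$ to that precision. By assumption, circuits of polynomial size compute its output bits.

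Finally, $\Sm u^I$ is $\poly(d/\varepsilon)$-Lipschitz, so its values on a grid of inverse polynomial mesh determine it within $\varepsilon/8$. One layer of ReLU ramps finds the grid cell of $x$, coordinate by coordinate, outside a set whose measure is a small multiple of $\varepsilon^2$. Further ReLU units simulate the Boolean gates and clip the outputs to $[0,1]$. This gives a network of polynomial size within $\varepsilon/4$ of $\Sm u^I$, and proves (b).
\end{proof}

The proof under (i) uses only that $\phi$ can be evaluated by small circuits. It therefore also covers softplus activations and softmax outputs. By \eqref{eq:prox}, unless $\PS\subseteq\PP$, no polynomial-size family of such classifiers has generalization error at most $d^{-2C}$ on all these instances. The Tikhonov problems with the same $y$ and $\alpha$ are solved at the rate $C/m$ with two layers.

For the ROF model we obtain a statement about every fixed depth.

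\begin{theorem}\label{thm:fixed}
For each $d\ge4$ there are $y\in\Y_{2,d}$ and $\alpha\in[d^{-C},1]$ with the following property. If ReLU networks of bounded depth and polynomial size satisfy $\|\phi-\hat u_1\|_2\le d^{-C}$ for all $d$, then $\mathrm{NC}^1=\mathrm{TC}^0$.
\end{theorem}

\begin{proof}
Let $\ell=d-3$ and $q=120$, and identify the letters with the elements of the symmetric group $S_5$. Apply Lemma~\ref{lem:perm} with $\pi_i=\xi_i$, and then Theorem~\ref{thm:embed} with $\tau=1/100$. As in the previous proof, slices of $\phi$ give $\xi_\ell\cdots\xi_1(1)$ for uniform $\xi$ with probability at least $9/10$. Multiplication, comparison and iterated addition of binary numbers lie in $\mathrm{TC}^0$ \cite{csv}, so this decoding uses threshold circuits of constant depth.

For arbitrary $\xi$ we use the randomization of \cite{kilian}. Replace $\xi_i$ by $\rho_i\xi_i\rho_{i-1}^{-1}$, where $\rho_0$ is the identity and $\rho_1,\dots,\rho_\ell$ are independent and uniform. The new word is uniform and has product $\rho_\ell\xi_\ell\cdots\xi_1$, so we apply $\rho_\ell^{-1}$ to the decoded value. For some fixed choice of all the randomness, the majority of $O(\ell)$ trials is correct on every input. By Barrington's theorem \cite{barrington}, every $\mathrm{NC}^1$ function reduces to computing $\xi_\ell\cdots\xi_1(1)$ for a word of polynomial length in which each letter depends on one input bit.
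\end{proof}

\section{Conclusion and future works}\label{sec6}
The two regularizers of \cite{lty} fit the same error decomposition, but their approximation errors differ sharply in high dimension. Tikhonov regularization preserves the Barron norm. TV regularization turns Barron data into minimizers that need exponentially wide two-layer networks. With three classes, it defeats networks of every depth unless $\PS\subseteq\PP$, and Theorem~\ref{thm:deep}(b) shows that this assumption is necessary for the $L^2$ statement.

Three questions remain open. We do not know whether networks of unbounded depth and polynomial size solve the scalar ROF model, in which our adders are not available. The two exponents in Theorem~\ref{thm:two}(b) do not match. Finally, our lower bounds let the ratio of the Barron norm of the data to $\alpha$ grow polynomially with $d$, and the best rates when this ratio is fixed are unknown.

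\appendix
\section{Proof of Lemma \ref{lem:grid}}
\emph{Layout.} Number the constraints $1,\dots,E$, and let $N=6E+2A+7$. We call the elements of $\{0,\dots,N-1\}^3$ cells. If constraint $e$ is a link, it has ports for $a,b$ at positions $6e,6e+2$. If it is an adder, it has ports for $c,a,b$ at positions $6e,6e+2,6e+4$. The region $R_a$ consists of the row $\{(i,2a+2,1):1\le i\le6E+4\}$ and, for each port of $a$ at position $i$, the cells
\[
(i,2a+2,2)\quad\text{and}\quad(i,i',3),\ \ 2\le i'\le2a+2 .
\]
Each region is connected, and distinct regions are not adjacent. Choose $o_a\in R_a$. Constraint $e$ occupies the cells $(i,1,3)$ with $i$ running from its first port to its last. These cells touch regions only at the ports, and touch no other constraint.

All other cells form the background. It contains the layers of height $0$ and of height at least $4$, and all cells of height $2$ that have an odd coordinate. The vertical line over $(0,0)$ joins these parts. It follows that the background is connected and that every other cell has a neighbor in it.

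\emph{The function $U^*$.} We give each vertex $(o,w)$ three registers $(X,X',X'')$ as labels, and put $U^*(o,w)=X(w)e_1+X'(w)e_2-X''(w)e_n$. The labels are as follows.
\[
\begin{array}{ll}
\text{background:}&(X_0,X_0,X_0);\\
\text{region }R_a:&(X_a,X_0,X_a);\\
\text{link cells:}&(X_a,X_0,X_a)\text{ if }w\in S,\quad(X_0,X_0,X_0)\text{ if }w\notin S;\\
\text{first three adder cells:}&(X_a,X_b,X_c);\\
\text{last two adder cells:}&(X_0,X_b,X_b).
\end{array}
\]
Components $3,\dots,n-1$ have the label $X_0$ everywhere. If $n=2$, the middle label is always $X_0$ and is ignored.

\emph{Signs.} Fix an edge and a component, and compare the labels at the two ends. For component $n$, the sign described below is reversed.

Suppose that the edge changes $o$. Its sign is zero if the two labels are the same register, or if the edge joins a link cell to its port for $b$ and $w\in S$. In every other case the table shows that one label is $X_0$, or that the labels are the sum and a summand of an adder. We then take the sign $\pm1$ that expresses the resulting order.

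Suppose that the edge changes $w_j$. If both labels are $X_a$, its sign is $\sigma_{a,j}$. Otherwise it crosses the boundary of $S$ at a link cell, so one label is $X_0$, and we take the sign that expresses this order. Statements (a) and (b) follow.

\emph{Rigidity.} For functions on $M$, let $\approx$ mean that the $L^1$ distance is at most $\poly(P)\pen(U)$. At any one cell or pair of adjacent cells, each imposed relation is violated by at most $N^3\pen(U)$ in $L^1(M)$. These errors add along paths. All signs within the background are zero, and
\begin{equation}\label{eq:poincare}
\|X-\E X\|_1\le Q\sum_j\|D_jX\|_1\qquad\text{for }X:M\to\R .
\end{equation}
Hence $U(o,\cdot)\approx\beta$ on the background, for one constant $\beta\in\R^n_0$. Subtract $\beta$, which does not change the penalty. Put $\tilde X_0=0$ and $\tilde X_a=U_1(o_a,\cdot)$ for $a\ge1$.

Wherever a component has the label $X_0$, it is $\approx0$, by comparison with a background neighbor. Since the components sum to zero, $U\approx\tilde X_a(e_1-e_n)$ throughout $R_a$. The edges at $o_a$ control the negative part of $\tilde X_a$ and the terms $|D_j\tilde X_a|_{\sigma_{a,j}}$.

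At a link cell we get $U\approx\one_S\tilde X_a(e_1-e_n)$, and $\one_S\tilde X_a\approx\one_S\tilde X_b$. At the last two cells of an adder, $U_1\approx0$ and $U_n\approx-\tilde X_b$, so $U_2\approx\tilde X_b$. At its first three cells, therefore, $U_1\approx\tilde X_a$, $U_2\approx\tilde X_b$ and $U_n\approx-\tilde X_c$. This gives $\tilde X_c\approx\tilde X_a+\tilde X_b$.

Thus $\df(\tilde X)\le\poly(P)\pen(U)$, and rigidity gives $\tilde X_a\approx tX_a$ for one $t$. The formulas just obtained then give $U(o,\cdot)\approx tU^*(o,\cdot)$ at every cell, which is (c). \qed

\section{Proof of Lemma \ref{lem:perm}}
Include the registers $\lambda_j=\lambda_{\{1,\dots,j\}}$, with $\lambda_0=X_1$. Link $\lambda_j$ to $\lambda_{j-1}$ where $w_j$ is not idle, and to $X_0$ where it is idle. Given $\tilde X$, let $t=\E\tilde X_1$. By \eqref{eq:poincare} and induction on $j$,
\begin{equation}\label{eq:lambda}
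\|\tilde\lambda_j-t\lambda_j\|_1\le(Q+j)\df(\tilde X).
\end{equation}
Let $Y_{i,b}=\lambda\one[\pi_i\cdots\pi_1(1)=b]$. Here $Y_{0,1}$ is the register $\lambda$, and the other $Y_{0,b}$ are $X_0$. Link $Y_{i,b'}$ to $Y_{i-1,b}$ on $\{\pi_i(b)=b'\}$. Since $\pi_i$ is a permutation at every point, the sum $\sum_b\|\tilde Y_{i,b}-tY_{i,b}\|_1$ grows by at most $\df(\tilde X)$ from one $i$ to the next. \qed

\section{Proof of Lemma \ref{lem:ridge}}
Let $\mathbb B\subset\R^h$ be the centered ball of radius $r=1/(8h)$, with its uniform probability measure. Let $c$ be uniform on $[r,1-r]^{2h}$. For a function $v$ on the cube, regard $v_c(x,x')=v(c+(x,x'))$ as the kernel of an operator on $L^2(\mathbb B)$. Since $(1-2r)^{2h}\ge1/2$,
\begin{equation}\label{eq:ball}
\E_c\|v_c\|_{HS}^2\le2\|v\|_2^2 .
\end{equation}
The function $f$ has period $2/q$ in each coordinate, and $1-2r$ is a multiple of this period. Hence $\E_c\|f_c\|_{HS}^2=\E\lambda\in[1/2,1]$.

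\emph{The operator norm of $f_c$.} By Stirling's formula, the uniform density on $\mathbb B$ is at most $C\sqrt h$ times the density of $\mathcal N(0,(r^2/h)I)$. Let $\gamma$ be a one-dimensional factor of this Gaussian density. Under any translate of $\gamma$, the probabilities that $\lfloor qx\rfloor$ is even and odd differ by at most $\|\gamma'\|_{L^1(\R)}/q\le\sqrt h/(qr)\le1/10$. So each parity pattern of $(\xi_1,\dots,\xi_h)$ has probability at most $C\sqrt h\,0.55^h$ on a translate of $\mathbb B$. The same holds for the other $h$ letters. The matrix $((-1)^{b\cdot b'})_{b,b'\in\{0,1\}^h}$ has norm $2^{h/2}$, and the factor $\lambda$ acts by a projection on each side. Therefore
\begin{equation}\label{eq:op}
\|f_c\|_{op}\le C\sqrt h\,(0.55\sqrt2)^h .
\end{equation}

\emph{Projection onto polynomials.} The function $f$ is a product of $h$ step functions of two variables, each bounded by one and defined on a $Q\times Q$ grid. Their Bernstein polynomials of a suitable degree $\poly(h)$ are bounded by one and approximate them within $1/(15h)$ in $L^2$. So $f$ is within $1/15$ of a polynomial of degree $k=\poly(h)$. Let $\Pi_k$ be the orthogonal projection of $L^2(\mathbb B)$ onto polynomials of degree at most $k$. By \eqref{eq:ball}, both $\E_c\|f_c-\Pi_kf_c\Pi_k\|_{HS}^2$ and $\E_c\|f_c-\psi_c\|_{HS}^2$ are at most $1/100$. Hence
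\begin{equation}\label{eq:corr}
\E_c\langle f_c,\Pi_k\psi_c\Pi_k\rangle=\E_c\langle\Pi_kf_c\Pi_k,\psi_c\rangle\ge\tfrac12-\tfrac1{100}-\tfrac1{10}>\tfrac13 .
\end{equation}

\emph{The rank of a network.} As a function of $x$, a ridge term is invariant under the orthogonal maps that fix a certain vector $\omega$, which does not depend on $x'$. The projection $\Pi_k$ preserves this invariance. The invariant polynomials of degree at most $k$ are polynomials in $\omega\cdot x$ and $|x|^2$, and form a space of dimension at most $(k+1)^2$. Thus $\Pi_k\psi_c\Pi_k$ has rank at most $m(k+1)^2$, and
\[
\langle f_c,\Pi_k\psi_c\Pi_k\rangle\le\|f_c\|_{op}\,\sqrt m\,(k+1)\,\|\psi_c\|_{HS}.
\]
Combine this with \eqref{eq:op}, \eqref{eq:corr} and $\E_c\|\psi_c\|_{HS}\le1.1$. The lemma follows because $(0.55\sqrt2)^{-2}>1.65$. \qed

\section{Proof of Lemma \ref{lem:smooth}}
Write $y,u$ for $y_1,\hat u_1$, extended evenly and $2$-periodically. The periodic ROF problem has a unique minimizer. It is even in each variable by symmetry, so it equals $u$. Let $T_h$ denote translation by $h\in\R^d$. The periodic solution map is nonexpansive and commutes with $T_h$, so
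\[
\|u-T_hu\|_2\le\|y-T_hy\|_2\le\|h\cdot\nabla y\|_2 .
\]
We have $\sum_j\|\partial_jy\|_2\le\|y\|_\B/4$. In particular $\|u\|_{H^1}\le2$. Choose $a_j>0$ with $a_j\ge\|\partial_jy\|_2$ and $\sum_ja_j=1$.

Let $h$ have independent centered Gaussian coordinates of variances $\varepsilon/a_j$, and put $\Sm=\E T_h$. This operator increases neither the $L^2$ norm nor the total variation. Therefore
\begin{align*}
L^{ROF}(\Sm u)-L^{ROF}(u)&\le2\langle u-\Sm u,y\rangle=\E\langle u-T_hu,y-T_hy\rangle\\
&\le\sum_j\frac\varepsilon{a_j}\|\partial_jy\|_2^2\le\varepsilon .
\end{align*}

The operator $\Sm$ multiplies the cosine mode $\omega$ by $\exp(-\frac12\pi^2\varepsilon\sum_j\omega_j^2/a_j)$. Let $v$ consist of the modes of $\Sm u$ with $\sum_j\omega_j^2/a_j\le R:=\varepsilon^{-1}\log(1/\varepsilon)$. Then $\|v\|_{H^1}\le2$ and $\|v-\Sm u\|_{H^1}\le2\varepsilon$, which gives the bound on the loss.

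A retained $\omega$ has $|\omega|_1\le\sqrt R$, by the Cauchy--Schwarz inequality. It is supported on the coordinates with $a_j\ge1/R$, of which there are at most $R$. So at most $(R+1)^{\sqrt R}$ modes are retained, and each coefficient has absolute value at most $2^{\sqrt R}$. This gives the bound on $\|v\|_\B$. \qed

\section{Proof of Lemma \ref{lem:qbf}}
\emph{Arithmetization.} Following \cite{shamir,shen}, we build polynomials $f_0=1,f_1,\dots,f_T=f$. Step $i$ has a direction $j=j(i)$. If $p$ is the restriction of $f_i$ to the line through $\xi$ in direction $j$, then $f_{i+1}(\xi)=\Phi_i(\xi,p)$, where $\Phi_i$ is one of
\[
c(\xi)p(\xi_j),\qquad p(0)p(1),\qquad1-(1-p(0))(1-p(1)),\qquad(1-\xi_j)p(0)+\xi_jp(1).
\]
The first operation multiplies by the multilinear extension $c$ of a clause that contains $\xi_j$. The next two are the quantifiers $\forall\xi_j$ and $\exists\xi_j$. The last makes the polynomial linear in $\xi_j$ without changing its Boolean values.

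We process all clauses and then the quantifiers from the inside out. After each of these steps we linearize all $\ell$ variables. Then $T\le2\ell(\ell+1)$, every $f_i$ has degree at most two in each variable, and $f$ is the required multilinear polynomial. Take a prime $q\ge\max(4T,\ell+2)$ of size $\poly(\ell)$.

\emph{The system.} Include the registers $\lambda_j$ and their links from the proof of Lemma~\ref{lem:perm}. For $b\in\F_q$, and for each of the $q^3$ univariate polynomials $p$ of degree at most two, add
\[
V_{i,b}=\lambda\,\one[f_i(\xi)=b],\qquad
Z_{i,p}=\lambda_{\{1,\dots,\ell\}\setminus\{j\}}\,\one[f_i\text{ restricts to }p\text{ on the $j$-line through }\xi].
\]
Here $V_{0,1}$ is the register $\lambda$, and the other $V_{0,b}$ are $X_0$. Let $I_j$ be the indicator that $w_j$ is not idle. Then
\begin{equation}\label{eq:marg}
V_{i,b}=\sum_pI_j\one[p(\xi_j)=b]\,Z_{i,p},\qquad
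V_{i+1,b}=\sum_pI_j\one[\Phi_i(\xi,p)=b]\,Z_{i,p}.
\end{equation}
Each summand has the form $\one_SZ_{i,p}$, where $S$ depends on at most three coordinates. Make it a register, linked to $Z_{i,p}$ on $S$ and to $X_0$ off $S$. Make the partial sums registers too, and impose \eqref{eq:marg} by adders. For each $i$, at most one $Z_{i,p}$ is nonzero at any point. So all the new registers are $\lambda$ times a $\{0,1\}$-valued function of $\xi$.

\emph{Rigidity.} Given $\tilde X$, let $t=\E\tilde X_1$. Write $\mathrm{err}$ for any quantity bounded by $\poly(\ell)\df(\tilde X)$, uniformly in $i$. Write $\approx$ for equality up to $\mathrm{err}$ in $L^1(M)$.

Let $Z'_{i,p}$ be the positive part of the average of $\tilde Z_{i,p}$ over $w_j$. The sign of $Z_{i,p}$ in direction $j$ is zero, and the defect controls negative parts, so $Z'_{i,p}\approx\tilde Z_{i,p}$. Hence \eqref{eq:marg} holds up to $\mathrm{err}$ with $\tilde V$ and $Z'$ in place of $V$ and $Z$. We measure the mass placed on false statements by
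\[
E_i=\sum_b\|(1-V_{i,b})\tilde V_{i,b}\|_1,\qquad
E_i'=\sum_p\|I_j(1-Z_{i,p})Z'_{i,p}\|_1 .
\]
Where $V_{i+1,b}=0$, every $p$ with a nonzero coefficient in the second sum of \eqref{eq:marg} has $Z_{i,p}=0$. At each point, each $p$ has a nonzero coefficient for at most one $b$. Thus
\[
E_{i+1}\le E_i'+\mathrm{err}.
\]
Since $Z'\ge0$, the first sum of \eqref{eq:marg} gives
\[
E_i\ge\sum_p\E\big[I_j\,(1-V_{i,p(\xi_j)})\,Z'_{i,p}\big]-\mathrm{err}\ge(1-2/q)E'_i-\mathrm{err}.
\]
To see the last step, fix a $j$-line on which $Z_{i,p}=0$. The function $Z'_{i,p}$ is constant on it. If another coordinate is idle, all $V_{i,b}$ vanish on the line. Otherwise $p$ differs from the restriction of $f_i$, and agrees with it at no more than two of the $q$ values of $\xi_j$.

Consequently $E_{i+1}\le(1-2/q)^{-1}E_i+\mathrm{err}$. By \eqref{eq:lambda} we have $E_0\le\mathrm{err}$, and $(1-2/q)^{-T}\le2$ by the choice of $q$. So all $E_i$ and $E_i'$ are at most $\mathrm{err}$.

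It remains to control the total mass. Summing the approximate identities \eqref{eq:marg} over $b$ gives
\[
\sum_b\tilde V_{i,b}\approx I_j\sum_pZ'_{i,p}\approx\sum_b\tilde V_{i+1,b}.
\]
These errors add over $i$, so by \eqref{eq:lambda} all three sums are $\approx t\lambda$. Together with the bounds on $E_i$ and $E'_i$, this yields
\[
\tilde V_{i,b}\approx V_{i,b}\sum_{b'}\tilde V_{i,b'}\approx tV_{i,b},\qquad
I_jZ'_{i,p}\approx I_jZ_{i,p}\sum_{p'}Z'_{i,p'}\approx tI_jZ_{i,p}.
\]
Neither $Z'_{i,p}$ nor $Z_{i,p}$ depends on $w_j$, and $\E I_j\ge1/2$, so $\tilde Z_{i,p}\approx tZ_{i,p}$. The summands and partial sums in \eqref{eq:marg} inherit the estimate through their links and adders. Hence the system is $\poly(\ell)$-rigid. \qed

\end{document}
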